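\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Saddle-free navigation functions for planar formation control under limited and adversarially intermittent sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous formation controllers that avoid collisions are at best almost globally stabilizing. When agents stop during sensing outages, the exceptional initial configurations depend on the switching signal. This paper asks whether one exceptional set of measure zero can serve for all signals, for $N\geq3$ disks of diameter $D\geq0$ in an obstacle-free plane. Gradient descent of a Morse navigation function on the free space never has this property: from an open set of configurations, one well-timed outage of one link leads to a saddle. A smooth, bounded, memoryless and communication-free controller that does have the property is then constructed, for every connected formation graph and every collision-free target. Outside a fixed null set, it avoids all collisions, keeps every link, and converges exponentially under every signal that activates each agent persistently. It requires a sensing radius above $2L+20ND$, where $L$ bounds the initial and desired link lengths, and an active agent must measure the labelled relative positions of all agents in range.
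\end{abstract}

\section{Introduction}

Navigation functions \cite{KR} encode a goal and a set of constraints in one potential, whose gradient flow reaches the goal from almost every initial state. They have been applied to teams of disks \cite{Karagoz}, to decentralized navigation and formation control \cite{Dimarogonas,Tanner}, and to connectivity maintenance \cite{Kan}. Some initial states must be excluded for topological reasons \cite{KR,Ryzhov}. These are usually dismissed because they have measure zero.

Cheng, Kan, Rosenfeld and Dixon \cite{Cheng} brought intermittent sensing into this framework. An agent follows a gradient while it senses its formation neighbors, and it stops otherwise. Their aim was convergence under arbitrary switching with connectivity maintenance and collision avoidance. Their analysis concerns convergence to a neighborhood of the formation, and it assumes that the pathological configurations, such as collinear ones, form a null set. Under switching, that assumption is delicate. Each signal has its own exceptional set, and there are uncountably many signals. A guarantee for arbitrary switching needs the \emph{union} of these sets to be null.

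Several results come close to this question. In \cite{Arslan}, disks are steered to their goals from almost every configuration, but the controller is centralized and hybrid. Bipolar coordinates give almost global convergence on triangulated leader--follower graphs in \cite{Mehdifar}. The closest work is \cite{Bautista}, where logarithmic coordinates remove all undesired equilibria and agents may take turns to move. That result is for trees and uses communication. Both \cite{Mehdifar} and \cite{Bautista} prevent collisions only between formation neighbors. All pairs are kept apart in \cite{Ryzhov}, but only from initial states near a planned path, and a path parameter is shared. Deadlocks of barrier-function controllers are studied in \cite{Grover} without outages. The sensitivity of obstacle avoidance to measurement noise is known \cite{Sanfelice}. Here the measurements are exact, and the adversary can only pause agents.

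This paper shows that the classical designs fail and that a different design succeeds. The setting is $N\geq3$ disks of diameter $D\geq0$ in a plane without stationary obstacles.
\begin{itemize}
\item For every connected formation graph and collision-free target, there is a smooth, memoryless, decentralized controller with one null exceptional set for all persistent switching signals (Theorem~\ref{thm:main}). It assumes a sensing radius above $2L+20ND$, where $L$ bounds the initial and desired link lengths. It also assumes that outages are detected and that an active agent senses and identifies every agent in range.
\item No Morse navigation function on the free space achieves this by gradient descent, whatever the sensing radius (Theorem~\ref{thm:morse}).
\item For a line formation of point agents, consensus-type laws with any locally Lipschitz short-range avoidance, including the law of \cite{Cheng}, can be defeated from all but an exponentially small fraction of a specified set of initial configurations (Theorem~\ref{thm:short}).
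\end{itemize}
To our knowledge, Theorem~\ref{thm:main} is the first guarantee of this kind with limited sensing and collision avoidance between all pairs.

The construction cuts the free space along hypersurfaces, called walls, that the agents involved can detect locally. What remains has global coordinates that are computed from local measurements, and it carries a potential with no saddles. Pulling a simple potential back through a diffeomorphism is an idea from \cite{KR,Loizou}, and adding agents one at a time follows \cite{Fadell}. Length ratios and angles serve as coordinates in \cite{Mehdifar,Bautista}. The new ingredients are the local walls, a scaling argument that handles cycles in the graph, and a local reduction from disks to points.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:control} constructs the controller. Safety is established in Section~\ref{sec:conn} and convergence in Section~\ref{sec:conv}. Section~\ref{sec:obs} proves the two negative results.

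\section{Problem Formulation}\label{sec:problem}

Identify the plane with $\mathbb{C}$, with imaginary unit $\iota$. Consider $N\geq3$ disks of diameter $D\geq0$ whose centers obey
\begin{equation}
\dot q_i=u_i,\qquad i=1,\ldots,N.
\end{equation}
The case $D=0$ is the point model of \cite{Cheng}. With $d_{ij}\triangleq|q_i-q_j|$, the collision-free configurations are
\[
\C_D\triangleq\{q\in\mathbb{C}^N: d_{ij}>D\text{ for all }i\neq j\}.
\]
The formation graph is undirected and connected. Its edges are called \emph{links} and form the set $\E$, and $\mathcal{N}_i^f$ is the set of neighbors of agent $i$. Fix a target $p\in\C_D$, let $c_{ij}\triangleq p_i-p_j$, and let $R_s$ be the sensing radius. The objective is to keep the team in the \emph{free space}
\[
\mathcal{F}\triangleq\{q\in\C_D: d_{ij}<R_s\text{ for all }\{i,j\}\in\E\}
\]
and to achieve
\begin{equation}
|q_i(t)-q_j(t)-c_{ij}|\to0\quad\text{for all }i,j.\label{eq:goal}
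\end{equation}
As in \cite{Cheng}, an agent stops when its sensing fails:
\begin{equation}
u_i=\alpha_i(t)f_i(q),\qquad\alpha_i(t)\in\{0,1\}.\label{eq:switched}
\end{equation}
The switching signal $\alpha$ is piecewise constant, with finitely many switches in bounded intervals. Agent $i$ is \emph{active} when $\alpha_i=1$. An outage of a link stops both of its endpoints, and \emph{perfect sensing} means that all agents are active.

\begin{assumption}\label{as:sense}
An active agent measures the identity and the relative position of every agent closer than $R_s$, with a common orientation. An agent knows when this measurement is incomplete, and it is then inactive. The graph and the target are known at design time.
\end{assumption}

\begin{assumption}\label{as:persist}
The signal is \emph{persistent}: there are $\tau,T>0$ such that $\int_t^{t+T}\alpha_i\geq\tau$ for all $i$ and all $t\geq0$. The constants depend on the signal and are unknown to the controller.
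\end{assumption}

\begin{assumption}\label{as:range}
The initial configuration and the target belong to
\[
\mathcal{Q}\triangleq\{q\in\C_D:d_{ij}\leq L\text{ for all }\{i,j\}\in\E\},
\]
and $R_s>2L+20ND$.
\end{assumption}

Assumption~\ref{as:range} is used only for the positive result. It asks for no clearance margin, so the disks may be arbitrarily close to contact both initially and in the target.

\begin{defn}\label{def:uniform}
The controller (\ref{eq:switched}) is \emph{uniformly almost global} on an open set $\Omega$ if there is a Lebesgue null set $\W$ such that, for every $q(0)\in\Omega\setminus\W$ and every persistent signal, the solution stays in $\Omega$ for all $t\geq0$ and satisfies (\ref{eq:goal}).
\end{defn}

\section{Control development}\label{sec:control}

The disks are first replaced by virtual points. It is classical that $\C_D$ and $\C_0$ have the same topology. What is needed here is a correspondence that can be computed locally. Let $\rho\triangleq2ND$.

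\begin{lem}\label{lem:deflate}
There is a diffeomorphism $F:\C_D\to\C_0$ that commutes with translations, such that $|F_i(q)-q_i|\leq\rho$ and $F_i(q)$ is determined by the agents within distance $\rho$ of $q_i$.
\end{lem}

For $D=0$ take the identity. The case $D>0$ is proved in the appendix. Write $x\triangleq F(q)$, and mark with a star the value of any quantity at $x^*\triangleq F(p)$. Assumption~\ref{as:range} says that $L+5\rho<R_s/2$. Hence constants $R_0,R,R_2$ and $\varepsilon>0$ can be chosen with
\begin{equation}
\begin{gathered}
L+2\rho<R_0<R,\\
R_1\triangleq(1+\varepsilon)R+3\rho<R_2<R_s/2.
\end{gathered}\label{eq:radii}
\end{equation}
The controller is defined on the open set
\[
\Omega\triangleq\{q\in\C_D:|x_i-x_j|<R\text{ for all }\{i,j\}\in\E\}.
\]
Lemma~\ref{lem:deflate} gives $\mathcal{Q}\subset\Omega\subset\mathcal{F}$, and every link of $x^*$ is shorter than $R_0$.

Choose a spanning tree of the formation graph and root it at a leaf. Number the agents so that the root is $1$ and the parent $\pi(k)$ of each $k\geq2$ satisfies $\pi(k)<k$. Then $\pi(2)=1$, and $\pi(k)\geq2$ for $k\geq3$. For a real constant $\kappa$, define
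\[
\omega(\zeta)\triangleq\zeta|\zeta|^{-1-\iota\kappa},\qquad\zeta\neq0.
\]
This map is multiplicative and takes values in the unit circle. Its level curves are rays if $\kappa=0$ and logarithmic spirals otherwise. For $k\geq2$, let
\begin{gather*}
z_k\triangleq x_k-x_{\pi(k)},\quad
\lambda_k\triangleq|z_k/z_k^*|,\quad
\omega_k\triangleq\omega(z_k/z_k^*),\\
\zeta_{jk}\triangleq(x_j-x_{\pi(k)})/z_k,\qquad j<k,\ j\neq\pi(k).
\end{gather*}
Let $\chi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, equal to $1$ exactly on $[0,1]$, and zero on $[1+\varepsilon,\infty)$. The constraint functions are
\begin{gather}
b(\zeta)\triangleq1-\tfrac12\chi(|\zeta|)\bigl(1+\re\omega(\zeta)\bigr),\nonumber\\
B_k\triangleq\prod_{j<k,\,j\neq\pi(k)}b(\zeta_{jk}),\qquad
A_k\triangleq B_k\,\frac{1+\re\omega_k}{2}.\label{eq:constraint}
\end{gather}
Both $B_k$ and $A_k$ are smooth on $\C_0$, with values in $[0,1]$. Also, $b(\zeta)=0$ exactly when $|\zeta|\leq1$ and $\omega(\zeta)=1$. The \emph{walls} are
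\begin{equation}
\begin{gathered}
\W_0\triangleq\{x\in\C_0:A_k=0\text{ for some }k\},\\
\W\triangleq\Omega\cap F^{-1}(\W_0).
\end{gathered}\label{eq:walls}
\end{equation}
When the other points are fixed, $A_k=0$ confines $x_k$ to finitely many curves. By Fubini's theorem $\W_0$ is null, and therefore so is $\W$.

The constant $\kappa$ is chosen so that $x^*\notin\W_0$. This excludes only countably many values. Indeed, $\omega_k^*=1$. If $|\zeta_{jk}^*|=1$, then $\omega(\zeta_{jk}^*)=\zeta_{jk}^*\neq1$. If $|\zeta_{jk}^*|<1$, then $\omega(\zeta_{jk}^*)=1$ for only countably many $\kappa$.

For point agents and a target with no three agents collinear, $\kappa=0$ is allowed. The walls then consist of two kinds of collinearity: a tree edge points opposite to its desired direction, or an agent $j<k$ lies on the edge from $\pi(k)$ to $k$.

On $\C_0\setminus\W_0$, define
\begin{equation}
\begin{aligned}
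\eta_k&\triangleq\frac{\im\omega_k}{1+\re\omega_k},&&k\geq2,\\
\xi_k&\triangleq\frac{\lambda_k}{\lambda_{\pi(k)}}\,\frac{B_k^*}{B_k},&&k\geq3.
\end{aligned}\label{eq:coords}
\end{equation}
Set $\lambda_1\triangleq\lambda_2$. The goal functions are $S_2\triangleq\eta_2^2$ and
\[
S_k\triangleq\eta_k^2+\xi_k+\xi_k^{-1}-2,\qquad k\geq3.
\]
For a gain $K>0$, let $V_k\triangleq(1+K\lambda_{\pi(k)})S_k$. Let $\beta:[0,R)\to[0,\infty)$ be smooth and nondecreasing, zero on $[0,R_0]$, and unbounded. The potential is
\begin{equation}
\begin{split}
V_0(x)\triangleq{}&\sum_{k=2}^NV_k+(\lambda_2-1-\ln\lambda_2)\\
&+\sum_{\{i,j\}\in\E}\beta(|x_i-x_j|),
\end{split}\label{eq:V}
\end{equation}
and $V\triangleq V_0\circ F$ on $\Omega\setminus\W$. Every term is nonnegative, invariant under translations, and zero at the target.

Finally, let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,R_2]$ and zero on $[R_s/2,\infty)$. Write $\psi_{ik}\triangleq\psi(|q_i-q_{\pi(k)}|)$. Given a speed limit $\bar u>0$, the feedback in (\ref{eq:switched}) is
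\begin{equation}
\begin{gathered}
f_i\triangleq-\frac{\bar u\,g_i\nabla_{q_i}V}{\sqrt{1+|g_i\nabla_{q_i}V|^2}},\\
g_i\triangleq\prod_{k=2}^N\bigl(1-\psi_{ik}+\psi_{ik}A_k^2\bigr).
\end{gathered}\label{eq:controller}
\end{equation}
On $\Omega\setminus\W$ it has the form $f_i=-\gamma_i\nabla_{q_i}V$, where $\gamma_i$ is smooth, positive and invariant under translations.

\begin{lem}\label{lem:local}
The feedback $f_i$ extends smoothly to $\Omega$, satisfies $|f_i|<\bar u$, and is determined by the identities and relative positions of the agents closer than $R_s$ to agent $i$.
\end{lem}

\begin{IEEEproof}
Give each term of (\ref{eq:V}) an anchor agent $a$. Take $a=\pi(k)$ for $V_k$, $a=1$ for the term in $\lambda_2$, and either endpoint for a link term. On $\Omega$, virtual links are shorter than $R$, and $b(\zeta)=1$ for $|\zeta|\geq1+\varepsilon$. So a term involves only points $x_j$ with $|x_j-x_a|<(1+\varepsilon)R$, and these satisfy $|q_j-q_a|<(1+\varepsilon)R+2\rho$. By Lemma~\ref{lem:deflate}, the term is determined by the agents within $R_1$ of $q_a$. The same holds for $A_k$ with anchor $\pi(k)$.

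In particular, the gradient of a term with respect to $q_i$ vanishes where $|q_i-q_a|>R_1$. Hence (\ref{eq:controller}) uses only anchors within $R_s/2$ of $q_i$, and agents within $R_1<R_s/2$ of those anchors. By translation invariance, only relative positions enter.

Since $\eta_k^2=(1-\re\omega_k)/(1+\re\omega_k)$, formulas (\ref{eq:constraint}) and (\ref{eq:coords}) show that $A_kV_k$ extends smoothly across the walls. So does
\[
A_k^2\nabla V_k=A_k\nabla(A_kV_k)-(A_kV_k)\nabla A_k.
\]
Where $|q_i-q_{\pi(k)}|<R_2$, the product $g_i$ contains the factor $A_k^2$. Where $|q_i-q_{\pi(k)}|>R_1$, we have $\nabla_{q_i}V_k=0$. These two open sets cover $\Omega$, so $g_i\nabla_{q_i}V_k$ extends smoothly, by the same local formulas. The remaining terms of (\ref{eq:V}) are already smooth on $\Omega$. The bound on $|f_i|$ is immediate.
\end{IEEEproof}

\section{Connectivity Analysis}\label{sec:conn}

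The analysis rests on the fact that (\ref{eq:coords}) gives global coordinates off the walls.

\begin{lem}\label{lem:chart}
The map
\[
x\mapsto(x_1,\ \lambda_2,\eta_2,\ \xi_3,\eta_3,\ \ldots,\ \xi_N,\eta_N)
\]
is a diffeomorphism from $\C_0\setminus\W_0$ onto $\mathbb{C}\times((0,\infty)\times\mathbb{R})^{N-1}$. The corresponding statement holds for the first $k$ agents, for each $k\geq2$. For $k\geq3$, the Jacobian of $(\xi_k,\eta_k)$ with respect to $x_k$ is nonsingular.
\end{lem}

\begin{IEEEproof}
The quantities with index $k$ depend only on $x_1,\ldots,x_k$, so the proof is by induction on $k$. Given $x_{\pi(k)}$, a point $x_k\neq x_{\pi(k)}$ has smooth coordinates $(\lambda_k,\omega_k)$, because $z_k=z_k^*\lambda_k^{1+\iota\kappa}\omega_k$. The map $\omega_k\mapsto\eta_k=\tan(\frac12\arg\omega_k)$ is a diffeomorphism from the unit circle without $-1$ onto $\mathbb{R}$. Since $B_2=1$, this settles $k=2$.

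Let $k\geq3$. Fix distinct points $x_1,\ldots,x_{k-1}$ and $\omega_k\neq-1$, and vary $\lambda_k$. By multiplicativity $\omega(\zeta_{jk})$ stays constant, while $|\zeta_{jk}|$ is proportional to $1/\lambda_k$. Therefore $B_k$ is nonincreasing in $\lambda_k$, and it equals $1$ for small $\lambda_k$. It is positive exactly on an interval $(0,\hat\lambda)$, and it tends to zero at $\hat\lambda$ if $\hat\lambda<\infty$. No collision occurs on this interval, because $x_k=x_j$ gives $\zeta_{jk}=1$ and $B_k=0$.

It follows that $\partial\xi_k/\partial\lambda_k>0$ on $(0,\hat\lambda)$. Moreover, $\xi_k$ maps this interval onto $(0,\infty)$, whether or not $\hat\lambda$ is finite. Thus each value of $(\xi_k,\eta_k)$ is taken at exactly one $x_k$ with $A_k>0$. The Jacobian with respect to $(\lambda_k,\omega_k)$ is triangular with nonzero diagonal. The map for the first $k$ agents is therefore a smooth bijection with a nonsingular block triangular Jacobian.
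\end{IEEEproof}

\begin{lem}\label{lem:safe}
The sublevel sets of $V$ are compact modulo translations. For every $q(0)\in\Omega\setminus\W$ there is $\delta_0>0$ such that, under every switching signal, the solution of (\ref{eq:switched}) and (\ref{eq:controller}) exists for all $t\geq0$, stays in $\{V\leq V(q(0))\}$, and satisfies
\[
d_{ij}\geq D+\delta_0\ \ (i\neq j),\qquad d_{ij}<R_s/2\ \ (\{i,j\}\in\E).
\]
\end{lem}

\begin{IEEEproof}
A bound on $V_0$ bounds every $\eta_k$, and it confines $\lambda_2$ and every $\xi_k$ to a compact subset of $(0,\infty)$. It also bounds the virtual link lengths away from $R$. By Lemma~\ref{lem:chart}, the sublevel sets of $V_0$ are compact once $x_1$ is fixed. Lemma~\ref{lem:deflate} transfers compactness modulo translations to $V$.

Under any signal, for almost all $t$,
\begin{equation}
\dot V=-\sum_{i=1}^N\alpha_i\gamma_i|\nabla_{q_i}V|^2\leq0.\label{eq:Vdot}
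\end{equation}
Since speeds are bounded, the solution exists for all time and remains in its initial sublevel set. On that set, $\min_{i\neq j}d_{ij}-D$ has a positive minimum $\delta_0$. Links satisfy $d_{ij}<R+2\rho<R_s/2$ throughout $\Omega$, by (\ref{eq:radii}).
\end{IEEEproof}

\section{Convergence Analysis}\label{sec:conv}

The link barriers could balance the other terms of (\ref{eq:V}) and create critical points. The weights $K\lambda_{\pi(k)}$ prevent this, because they let a team with the wrong shape lower its potential by shrinking.

\begin{lem}\label{lem:crit}
There is $K_0$ such that, for $K\geq K_0$, the only critical points of $V$ are the translates of $p$. Modulo translations, the Hessian of $V$ at $p$ is positive definite.
\end{lem}

\begin{IEEEproof}
By Lemma~\ref{lem:deflate} it suffices to treat $V_0$. Consider the similarities
\begin{equation}
x_i\mapsto x_1+e^{(1+\iota\kappa)s}(x_i-x_1),\qquad s\in\mathbb{R}.\label{eq:scale}
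\end{equation}
They multiply every $\lambda_k$ and every distance $r_{ij}\triangleq|x_i-x_j|$ by $e^s$. They leave $\omega_k$ and $\zeta_{jk}$ unchanged, and hence also $S_k$. At a critical point, differentiation at $s=0$ gives
\[
K\sum_{k=2}^N\lambda_{\pi(k)}S_k+\sum_{\{i,j\}\in\E}r_{ij}\beta'(r_{ij})=1-\lambda_2.
\]
All terms on the left are nonnegative, so
\begin{equation}
\lambda_2\leq1,\qquad\lambda_{\pi(k)}S_k\leq1/K\quad(k\geq2).\label{eq:small}
\end{equation}

\textit{Step 1. For large $K$, no critical point has a link longer than $R_0$.} Otherwise there is a sequence of such critical points with $K\to\infty$. Translate them so that $x_1=x_1^*$. For $k\geq3$, the bounds $B_k\leq1$ and $\xi_k\leq S_k+2$ combine with (\ref{eq:small}) to give
\[
\lambda_k=\frac{\lambda_{\pi(k)}\xi_kB_k}{B_k^*}\leq\frac{2\lambda_{\pi(k)}+1/K}{B_k^*}.
\]
By induction, $\lambda_k\leq C(\lambda_2+1/K)$ with $C$ independent of $K$. Every link has length at most $\sum_k\lambda_k|z_k^*|$, and one link is longer than $R_0$. So along a subsequence, $\lambda_2\to\bar\lambda\in(0,1]$.

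Let $\bar x$ be the image of $x^*$ under (\ref{eq:scale}) with $e^s=\bar\lambda$. At $\bar x$, every $\lambda_k$ equals $\bar\lambda$, every $\xi_k$ equals $1$, and every $\eta_k$ equals $0$. By (\ref{eq:small}), $S_2\to0$. Suppose $S_l\to0$ for $2\leq l<k$. Then the coordinates of the first $k-1$ agents converge to those of $\bar x$, and by Lemma~\ref{lem:chart} so do their positions. Hence $\lambda_{\pi(k)}\to\bar\lambda>0$, and (\ref{eq:small}) gives $S_k\to0$.

By induction and Lemma~\ref{lem:chart}, $x\to\bar x$. Every link of $\bar x$ has length $\bar\lambda r_{ij}^*<R_0$, which is a contradiction.

\textit{Step 2. A critical point with all links at most $R_0$ is a translate of $x^*$.} At such a point the link terms have zero gradient. We show that $S_k=0$ by descending induction from $k=N$.

Let $k\geq3$, and suppose $S_l=0$ for all $l>k$. Each $V_l$ with $l>k$ is then at its minimum, so its full gradient vanishes. The terms $V_l$ with $l<k$, the term in $\lambda_2$, and the weight $1+K\lambda_{\pi(k)}$ do not depend on $x_k$. Therefore $\nabla_{x_k}S_k=0$. By the last statement of Lemma~\ref{lem:chart}, $(\xi_k,\eta_k)=(1,0)$, so $S_k=0$.

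It remains that $(1+K\lambda_2)\eta_2^2+\lambda_2-1-\ln\lambda_2$ is stationary in $(\lambda_2,\eta_2)$. This forces $\eta_2=0$ and $\lambda_2=1$. Hence $x$ is a translate of $x^*$.

Near $x^*$ the link terms vanish. In the coordinates of Lemma~\ref{lem:chart} other than $x_1$, the Hessian at $x^*$ is diagonal, with entries $1$ and $2(1+K)$.
\end{IEEEproof}

The main result can now be stated.

\begin{thm}\label{thm:main}
Let the formation graph be connected, let Assumptions~\ref{as:sense}--\ref{as:range} hold, and let $K\geq K_0$. Then the feedback (\ref{eq:controller}) is smooth, bounded, memoryless and decentralized, and it is uniformly almost global on $\Omega\supset\mathcal{Q}$. Specifically, with the null set $\W$ of (\ref{eq:walls}), for every $q(0)\in\Omega\setminus\W$ and every persistent signal, no two agents collide, every link is maintained, and
\[
\max_{i,j}|q_i(t)-q_j(t)-c_{ij}|\leq Ce^{-ct},\qquad t\geq0.
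\]
The constants $C,c>0$ depend on the design and on $q(0)$, and they depend on the signal only through $\tau$ and $T$.
\end{thm}

\begin{IEEEproof}
Lemmas~\ref{lem:local} and \ref{lem:safe} leave only the convergence estimate to prove. The solution stays in $\{V\leq V(q(0))\}$, which is compact modulo translations. By Lemma~\ref{lem:crit}, the only critical point there is a nondegenerate minimum with value zero. So on this set there are positive constants with
\begin{gather*}
\gamma_-\leq\gamma_i\leq\gamma_+,\qquad\|\nabla^2V\|\leq\Lambda,\qquad\|\nabla V\|^2\geq\mu V,\\
\max_{i,j}|q_i-q_j-c_{ij}|^2\leq C_1V.
\end{gather*}

The rest is the usual estimate for block descent, as in \cite[Prop.~1]{Bautista}. Fix $t$ and let $\Delta\triangleq V(q(t))-V(q(t+T))$. By (\ref{eq:Vdot}), $\int_t^{t+T}\|\dot q\|^2\leq\gamma_+\Delta$. The path over this interval thus has length at most $\sqrt{T\gamma_+\Delta}$, and
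\[
\|\nabla V(q(s))-\nabla V(q(t))\|^2\leq\Lambda^2T\gamma_+\Delta
\]
for $s\in[t,t+T]$. Assumption~\ref{as:persist} and (\ref{eq:Vdot}) now give
\begin{align*}
\tau\mu V(q(t))&\leq\sum_i\int_t^{t+T}\alpha_i(s)\,|\nabla_{q_i}V(q(t))|^2\,ds\\
&\leq2\Delta/\gamma_-+2\Lambda^2T^2\gamma_+\Delta.
\end{align*}
So $V$ loses a fixed fraction of its value in every interval of length $T$. Since $V$ is nonincreasing, it decays exponentially, and so does the formation error.
\end{IEEEproof}

\section{Obstruction Analysis}\label{sec:obs}

This section shows that two standard designs are not uniformly almost global. The signals used are produced by link outages and end in perfect sensing, so they are persistent.

\begin{defn}\label{def:nav}
Let $\mathcal{D}\subset\C_0$ be open, connected and invariant under translations, with $p\in\mathcal{D}$. A \emph{Morse navigation function} on $\mathcal{D}$ is a smooth, translation-invariant function $\varphi:\mathcal{D}\to[0,1)$ with the following properties modulo translations: its critical points are nondegenerate, the sets $\{\varphi\leq c\}$ with $c<1$ are compact, and $p$ is its only local minimum.
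\end{defn}

This is the notion of \cite{KR}, adapted to a goal that is invariant under translations. No locality is required of $\varphi$. If $\mathcal{D}$ contains the rotated targets $e^{\iota\theta}p$, then it is not simply connected, because $q_1-q_2$ winds once around zero along that loop. This applies to the component of the free space that contains $p$. It also applies to the component of $\Omega$ that contains $p$.

Two classical facts are used. First, a manifold that carries a Morse function with compact sublevel sets is homotopy equivalent to a cell complex with one $m$-cell for each critical point of index $m$ \cite[Thm.~3.5]{Milnor}. Second, a hyperbolic equilibrium of a smooth vector field has a smooth local stable manifold. That manifold is forward invariant, is tangent to the stable eigenspace, and consists of points that converge to the equilibrium \cite{Teschl}.

\begin{thm}\label{thm:morse}
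Let $N\geq3$ and let the formation graph be connected. Let $\varphi$ be a Morse navigation function on a domain $\mathcal{D}$ that is not simply connected. Let $f_i=-\gamma_i\nabla_{q_i}\varphi$, with smooth, positive, translation-invariant gains $\gamma_i$. Then, for any $0<T_1<T_2$, there are a link $e$ and a nonempty open set $O\subset\mathcal{D}$ with the following property. For each $q(0)\in O$, an initial outage of $e$ of some duration in $(T_1,T_2)$, followed by perfect sensing, makes the relative positions converge to a saddle of $\varphi$. In particular, the controller is not uniformly almost global on $\mathcal{D}$.
\end{thm}

\begin{IEEEproof}
\textit{Step 1. A saddle of index one.} The quotient of $\mathcal{D}$ by translations is connected and not simply connected. A connected cell complex without $1$-cells is simply connected. The first fact, applied to $\varphi/(1-\varphi)$, therefore gives a critical point $\bar q$ of index one.

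Work in $\mathbb{R}^{2N}$. Let $H$ be the Hessian of $\varphi$ at $\bar q$. Its kernel is the space $\mathcal{T}$ of translations. Let $\Gamma\triangleq\operatorname{diag}(\gamma_i(\bar q)I_2)$. Under perfect sensing the linearization is $-\Gamma H$, which is self-adjoint for the inner product defined by $\Gamma^{-1}$. It has kernel $\mathcal{T}$ and exactly one positive eigenvalue $\sigma$. Let $v$ be a corresponding eigenvector, and put
\[
n\triangleq Hv=-\sigma\Gamma^{-1}v.
\]
On the quotient, $\bar q$ is hyperbolic. Its local stable manifold lifts to a hypersurface $M$ with normal $n$ at $\bar q$. Since $n\perp\mathcal{T}$, we have $\sum_iv_i/\gamma_i(\bar q)=0$. Thus at least two of the blocks $v_i\in\mathbb{R}^2$ are nonzero.

\textit{Step 2. Some outage crosses $M$.} For a link $e$, let $P_e$ be the projection onto the coordinates of its endpoints. During an outage of $e$ the vector field is $f-P_ef$, and $f$ is tangent to $M$. Suppose that, for every link $e$, the field $P_ef$ is tangent to $M$ near $\bar q$.

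Differentiate this tangency along $M$ at $\bar q$, where $f=0$. The result is $n^TP_e\Gamma Hy=0$ for all $y\perp n$. Since $\Gamma n=-\sigma v$ and $P_e$ commutes with $\Gamma$, it follows that $HP_ev=a_eHv$ for a scalar $a_e$. Hence $P_ev-a_ev\in\mathcal{T}$. For $e=\{i,j\}$, this means that some $w\in\mathbb{R}^2$ satisfies
\[
(1-a_e)v_i=(1-a_e)v_j=w,\qquad-a_ev_k=w\ \ (k\notin e).
\]
If $v_i\neq v_j$, then $a_e=1$ and $w=0$. Therefore
\begin{equation}
\{i,j\}\in\E,\ v_i\neq v_j\ \Longrightarrow\ v_k=0\text{ for all }k\neq i,j.\label{eq:support}
\end{equation}

The graph is connected and $v\notin\mathcal{T}$, so some link $\{i,j\}$ has $v_i\neq v_j$. By (\ref{eq:support}) and Step 1, the nonzero blocks of $v$ are exactly $v_i$ and $v_j$. Since $N\geq3$, one of these two agents, say $j$, has a neighbor $k\notin\{i,j\}$. Then $v_j\neq0=v_k$, and (\ref{eq:support}) applied to $\{j,k\}$ gives $v_i=0$. This is a contradiction.

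\textit{Step 3. An open set.} By Step 2 there is a link $e$ for which $f-P_ef$ is transverse to $M$ at points arbitrarily close to $\bar q$. Let $\Phi^s$ be the flow of this field. Since $\bar q$ is one of its equilibria, $\Phi^{-s}$ is defined near $\bar q$ for all $s\in[0,T_2]$. Near a transverse point, the map $(y,s)\mapsto\Phi^{-s}(y)$ on $M\times(T_1,T_2)$ is a local diffeomorphism. Its image contains an open set $O$. From each point of $O$, an outage of the corresponding duration $s$ ends on $M$, and perfect sensing then leads to the saddle.
\end{IEEEproof}

A design based on a common Morse function must therefore restrict itself to a simply connected domain. The walls accomplish this while discarding only a null set.

In \cite{Cheng}, each agent descends its own function, so Theorem~\ref{thm:morse} does not apply directly. The next result needs no gradient structure. Take $D=0$, let the graph be the path $1,2,\ldots,N$, and let $p_k=k$ and $R_s>15$. Call a locally Lipschitz feedback on $\mathcal{F}$ \emph{short-range} if there is $\delta\in(0,1)$ such that
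\begin{equation}
f_i=-\gamma_i(q)\sum_{j\in\mathcal{N}_i^f}(q_i-q_j-c_{ij})\label{eq:short}
\end{equation}
whenever all other agents are farther than $\delta$ from agent $i$ and its links are shorter than $8$. Here $\gamma_i$ is continuous and positive, and $f_i$ is unrestricted elsewhere. The law of \cite{Cheng} without obstacles is short-range for all values of its gains, provided that its collision radius satisfies $\delta_1<1$ and its connectivity buffer satisfies $R_s-\delta_2\geq8$.

\begin{thm}\label{thm:short}
For this line formation, take any short-range feedback. Draw the $q_k(0)$ independently and uniformly from the disks of radius $7$ about the $p_k$. There is an absolute constant $c>0$ such that the following holds with probability at least $1-e^{-c\lfloor N/19\rfloor}$. Under some persistent signal with at most three switches, either the solution ceases to exist in $\mathcal{F}$ in finite time, or
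\begin{equation}
\max_{k,l}|q_k(t)-q_l(t)-c_{kl}|\geq1-\delta\quad\text{for all }t\geq0.\label{eq:fail}
\end{equation}
\end{thm}

\begin{IEEEproof}
\textit{Step 1. A crossing pattern.} Almost surely $q(0)\in\mathcal{F}$. Consider $19$ consecutive agents, and shift labels and coordinates so that they are $-6,\ldots,12$, with $p_k=k$. Call the block \emph{crossed} if $q_0$ is within $0.1$ of $4.5+4.5\iota$, $q_6$ is within $0.1$ of $1.5+4.5\iota$, and every other $q_k$ in the block is within $0.1$ of $k$. This event has probability $c\triangleq70^{-38}$, independently for disjoint blocks. It suffices to treat a configuration with a crossed block, and to assume that all solutions considered below exist in $\mathcal{F}$ for all time.

Agent $0$ is the only active agent when all links but its own are down, and likewise for agent $6$. Under (\ref{eq:short}), each then moves on a straight line toward a point within $0.1$ of its target. That point does not depend on the position of the other one. The first two thirds of these routes lie within $0.1$ of the two diagonals of the square $[1.5,4.5]^2$.

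The ends of each of these segments are farther than $1.9$ from the other segment. All remaining agents, inside or outside the block, are at least $1.3$ from both segments. The links of the two agents stay shorter than $8$. So (\ref{eq:short}) does hold while either agent traverses its segment and the other rests at an end of its own. Each traversal takes finite time.

\textit{Step 2. Two orders of passage.} For $a\in[0,\infty)^3$, consider the signal that activates only agent $0$ for time $a_1$, only agent $6$ for time $a_2$, only agent $0$ for time $a_3$, and everyone afterwards. By Step 1, there are triples $a^0$ and $a^1$, with $a^0_3=a^1_1=0$, under which the two segments are traversed in opposite orders. Both lead to the same configuration $q'$. Along these two motions, $q_6-q_0$ traces the two halves of the boundary of a parallelogram that surrounds zero. Its changes of argument therefore differ by $\pm2\pi$.

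\textit{Step 3. Interpolation.} Let $q^s(t)$ be the solution for the triple $(1-s)a^0+sa^1$, where $s\in[0,1]$. It is jointly continuous in $(s,t)$. Let $\theta(s,t)$ be a continuous argument of $q_6^s(t)-q_0^s(t)$, with $\theta(s,0)$ independent of $s$.

Let $\mathcal{U}$ be the open set on which the left side of (\ref{eq:fail}) is less than $1-\delta$. On $\mathcal{U}$, formula (\ref{eq:short}) holds for every agent, so the convex hull of the errors $q_k-p_k$ cannot grow. Hence $\mathcal{U}$ is forward invariant under every signal.

Suppose that every $q^s$ enters $\mathcal{U}$. By compactness of $[0,1]$, there is $t^*$ such that $q^s(t)\in\mathcal{U}$ for all $s$ and all $t\geq t^*$. On $\mathcal{U}$ we have $\re(q_6-q_0)>0$. By continuity, $\theta$ stays in a single interval of length $\pi$ on $[0,1]\times[t^*,\infty)$. However, after reaching $q'$, the solutions $q^0$ and $q^1$ agree up to a time shift, and their arguments differ by $\pm2\pi$. This is a contradiction, so some $q^s$ satisfies (\ref{eq:fail}).
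\end{IEEEproof}

The interpolation is a form of Buridan's principle \cite{Lamport}: a continuous system cannot always decide who passes first. The constant $c$ is very small and has not been optimized. For every $N\geq19$, however, the crossed configurations already contain an open set, and neither this set nor the bound (\ref{eq:fail}) depends on the gains.

\section{Conclusion}

For three or more agents in an obstacle-free plane, gradient descent of a Morse navigation function on the free space cannot be almost global uniformly over switching signals. Cutting the space along locally visible walls removes the saddles. The resulting smooth decentralized controller reaches the exact formation, keeps every link and avoids all collisions, with one null exceptional set for all persistent signals.

The positive result needs detected outages, labelled measurements and $R_s>2L+20ND$. This range is not claimed to be optimal, and neither $K_0$ nor the convergence rate is estimated in terms of $N$. Stationary obstacles, which are part of the problem in \cite{Cheng}, are not covered. They break the scaling (\ref{eq:scale}), and whether local walls can accommodate them remains open.

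\appendix

This section proves Lemma~\ref{lem:deflate} for $D>0$. Clusters of nearly touching disks are contracted about their centroids while the diameter is reduced to zero. Averaging over a random graph makes the notion of a cluster smooth. The resulting map is deterministic.

Choose smooth functions $\nu,\vartheta:\mathbb{R}\to[0,1]$. The function $\nu$ is nondecreasing, vanishes exactly on $(-\infty,1]$, and equals $1$ on $[3/2,\infty)$. The function $\vartheta$ equals $1$ on $(-\infty,3/2]$ and $0$ on $[2,\infty)$. For $y\in\C_0$ and $s\geq0$, let
\[
m_{ij}\triangleq\frac{|y_i-y_j|}{De^{-s}},\qquad m\triangleq\min_{i\neq j}m_{ij}.
\]
Join each pair $i,j$ independently with probability $\vartheta(m_{ij})$. Let $Z_i$ be the connected component of $i$, and let $\bar y_i$ be its centroid. Let $\nu_i$ be the product of $\nu(m_{ab})$ over all pairs in $Z_i$, the empty product being $1$. Consider
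\begin{equation}
\frac{dy_i}{ds}=-\mathbb{E}\bigl[(1-\nu_i)(y_i-\bar y_i)\bigr].\label{eq:flow}
\end{equation}
The expectation is a finite sum, so the right side is smooth in $(y,s)$. It is bounded by $2ND$ and invariant under translations. The equation makes sense for any subteam as well.

If $m_{ij}\leq3/2$, then $Z_i=Z_j$ with probability one. Subtracting the two equations gives
\begin{equation}
\frac{dm_{ij}}{ds}=m_{ij}\,\mathbb{E}\nu_i,\qquad\nu(m)^{N^2}\leq\mathbb{E}\nu_i\leq\nu(m_{ij}).\label{eq:ratio}
\end{equation}

\begin{property}
The solution with $y(0)=q\in\C_D$ exists for all $s\geq0$ and is eventually constant. Its final value $F(q)\in\C_0$ depends smoothly on $q$.
\end{property}

\begin{IEEEproof}
Initially $m>1$. By (\ref{eq:ratio}), while $m<3/2$ it increases at a rate of at least $\nu(m(0))^{N^2}>0$. So $m\geq3/2$ after a time that is locally bounded in $q$. From then on every $\nu_i$ equals $1$, and $y$ is constant. Locally, $F$ is therefore the flow map of (\ref{eq:flow}) over a fixed interval.
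\end{IEEEproof}

\begin{property}
The map $F:\C_D\to\C_0$ is a diffeomorphism that commutes with translations.
\end{property}

\begin{IEEEproof}
Two solutions with the same final value agree for large $s$, so they coincide. Hence $F$ is injective.

Given $x\in\C_0$, choose $s_0$ so large that $m>3/2$ at $(x,s_0)$, and integrate (\ref{eq:flow}) backward from $y(s_0)=x$. Since $\nu$ is Lipschitz and $\nu(1)=0$, (\ref{eq:ratio}) gives $dm_{ij}/ds\leq C(m_{ij}-1)$ whenever $1\leq m_{ij}\leq3/2$. By Gronwall's inequality, no $m_{ij}$ reaches $1$ in finite backward time. Thus $y(0)\in\C_D$ and $F(y(0))=x$. The same $s_0$ serves for all points near $x$, so the inverse is smooth. Commutation with translations is inherited from (\ref{eq:flow}).
\end{IEEEproof}

\begin{property}
We have $|F_i(q)-q_i|\leq\rho$. If a subteam $J$ contains all agents within $\rho$ of $q_i$, then $F_i$ has the same value for $J$ as for the whole team.
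\end{property}

\begin{IEEEproof}
A group that evolves by itself under (\ref{eq:flow}) remains in its initial convex hull, because each velocity is a nonnegative combination of vectors pointing to other members. Call a partition \emph{separated} if the convex hulls of its groups are pairwise farther apart than $2D$. In a separated partition, the isolated evolutions never create an edge between groups. By uniqueness, they together form the solution for the team, so $F$ acts on each group separately.

To obtain a separated partition, start from singletons and repeatedly merge two groups whose hulls are within $2D$. In whatever order this is done, induction shows that a group of $n$ agents has diameter at most $2D(n-1)<\rho$. This proves the first claim.

For the second claim, first perform all possible merges inside $J$. This yields a separated partition of $J$, in which agent $i$ belongs to a group $J_i$. Then continue merging in the whole team. The final group of agent $i$ has diameter less than $\rho$, so it is contained in $J$ and is a union of groups of the partition of $J$. If it were larger than $J_i$, the first merge among these groups would have joined two groups of a separated partition, which is impossible. So in both cases $F_i$ is computed from $J_i$ alone.
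\end{IEEEproof}

These three properties prove Lemma~\ref{lem:deflate}.

\end{document}
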